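# On the Price of Decomposing Semideviation Models in Stochastic Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected excess of a target is separable by scenarios, while the semideviation is not. We determine how much is lost when semideviation models are solved by means of separable ones. For nonnegative costs and a risk weight $0<\alpha\le 1$ the worst-case loss is the factor
$$\theta=\frac{(1+\sqrt{1+\alpha})^2}{4\sqrt{1+\alpha}}<1.0304 .$$
Solving $O(1/\varepsilon)$ expected-excess models yields a feasible point and a lower bound that are within the factor $\theta+\varepsilon$ of each other. For rational $\alpha$, achieving any fixed factor below $\theta$ is NP-hard, even on a class of instances where every scenario-separable objective can be minimized in polynomial time.

**Key Words.** Stochastic integer programming, semideviation, expected excess, decomposition, approximation threshold.

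**AMS subject classifications.** 90C15, 90C11, 90C60.

## 1 Introduction

We consider two-stage mixed-integer programs in which a first-stage decision $x\in X$ incurs the random cost
$$f(x,z):=c^\top x+\Phi(z-Tx) \tag{1}$$
where
$$\Phi(t):=\min\{q^\top y+q'^\top y' : Wy+W'y'=t,\ y\in\mathbb Z_+^{n_2},\ y'\in\mathbb R_+^{n_3}\}. \tag{2}$$
The nonempty set $X\subseteq\mathbb R^{n_1}$ is described by linear inequalities and integrality conditions. The matrices $W,W'$ are rational, and $z$ has a fixed distribution $\mu$ on $\mathbb R^s$. We assume throughout:

(A1) $W(\mathbb Z_+^{n_2})+W'(\mathbb R_+^{n_3})=\mathbb R^s$,

(A2) there is $u\in\mathbb R^s$ with $W^\top u\le q$ and $W'^\top u\le q'$,

(A3) $\mu$ has a finite first moment,

(A4) $f(x,z)\ge0$ almost surely for each $x\in X$, and $\varphi_{\mathbb E}:=\inf_{x\in X}\mathbb Ef(x,z)>0$.

The first three conditions are standard and make $f(x,\cdot)$ integrable [14]. The fourth gives a meaning to relative errors, see Remark 3.7. Writing $a_+:=\max\{a,0\}$, put
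$$Q_{\mathbb E}(x):=\mathbb Ef(x,z),\qquad Q_{\mathcal D^+}(x):=\mathbb E\big(f(x,z)-Q_{\mathbb E}(x)\big)_+,\qquad Q_{\mathcal D^\eta}(x):=\mathbb E\big(f(x,z)-\eta\big)_+ .$$
Märkert and Schultz [10] study the semideviation model
$$\varphi:=\inf\{Q(x):=Q_{\mathbb E}(x)+\alpha Q_{\mathcal D^+}(x) : x\in X\},\qquad 0<\alpha\le1, \tag{3}$$
and the expected-excess model
$$\psi(\eta,\beta):=\inf\{H_{\eta,\beta}(x):=Q_{\mathbb E}(x)+\beta Q_{\mathcal D^\eta}(x) : x\in X\},\qquad \beta\ge0. \tag{4}$$
Their third risk measure, the central deviation, equals $2Q_{\mathcal D^+}$, so it is covered by (3).

Suppose that $\mu$ has finitely many realizations $z_1,\dots,z_J$. We call an objective *scenario-separable* if it has the form
$$\sum_{j=1}^J U_j\big(f(x,z_j)\big) \tag{5}$$
with arbitrary functions $U_j$. The objective of (4) is of this kind, and (4) is accessible to dual decomposition [2]. In (3) the mean appears inside the risk term and couples all scenarios. For this reason, [10] bounds (3) from below by a model of type (4) within a branch-and-bound scheme, and leaves the choice of the target open for further study.

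This suggests asking what the coupling itself costs. *If separable models can be solved, how accurately can (3) be solved?* The answer is given by the constant
$$\theta:=\frac{(1+w)^2}{4w},\qquad w:=\sqrt{1+\alpha}, \tag{6}$$
which corresponds to the relative gap
$$1-\frac1\theta=\Big(\frac{w-1}{w+1}\Big)^2\le 17-12\sqrt2<2.95\,\%.$$
We prove the following.

- An optimal solution of (3) determines, by an explicit formula, a target and a weight such that every optimal solution of (4) is optimal for (3) up to the factor $\theta$ (Proposition 3.2).
- The values $\psi(\eta,\beta)$ provide a lower bound between $\varphi/\theta$ and $\varphi$ (Proposition 3.4). For $\alpha=1$, the bound of [10] has a worst-case gap of 50% with the target used there, and of 25% with the best admissible target (Proposition 4.5).
- A feasible point and a certificate for the factor $\theta+\varepsilon$ are obtained from $O(1/\varepsilon)$ problems (4), whatever the dimensions and the number of scenarios. Inexact solution of these problems is allowed, at the cost of their own error factor (Proposition 4.1).
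- For rational $\alpha$, no fixed factor below $\theta$ is achievable in polynomial time unless P = NP. This holds even on instances where all objectives (5) can be minimized in polynomial time (Proposition 4.4).

For continuous recourse, (3) can be decomposed exactly by cutting planes [1, 11]. For integer recourse, Venkatachalam and Ntaimo [16] develop the bound of [10] by adjusting the target and adding cuts, and assess the result computationally. Exact algorithms for block-structured integer programs, such as [9], admit coupling rows but require small blocks. Delage, Kuhn and Wiesemann [3] discovered that randomized decisions can strictly reduce mean-semideviation risk; see also [4] for the value of randomization in mixed-integer models. This effect turns out to be the only obstruction in the worst case, and $\theta$ is its exact size. We are not aware of an earlier determination of this constant or of the approximation threshold.

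## 2 Prerequisites

For an integrable random variable $Z\ge0$ with mean $m$ we write
$$\rho(Z):=m+\alpha\,\mathbb E(Z-m)_+,\qquad H_{\eta,\beta}(Z):=m+\beta\,\mathbb E(Z-\eta)_+ .$$
Thus $Q(x)=\rho(f(x,\cdot))$. The functional $\rho$ is positively homogeneous, and
$$\mathbb E(Z-\eta)_+=\mathbb E(\eta-Z)_++m-\eta, \tag{7}$$
$$m\le\rho(Z)=m+\alpha\,\mathbb E(m-Z)_+\le(1+\alpha)m. \tag{8}$$
For background on $\rho$ see [12, 15]. The lower bound to be improved is
$$M(\eta):=\inf_{x\in X}\big\{(1-\alpha)Q_{\mathbb E}(x)+\alpha Q_{\mathcal D^\eta}(x)+\alpha\eta\big\}=\inf_{x\in X}\big\{Q_{\mathbb E}(x)+\alpha\,\mathbb E(\eta-f(x,z))_+\big\}. \tag{9}$$
Taking infima in Lemma 4.1 of [10] gives the following.

**Proposition 2.1** *If $\eta\le\varphi_{\mathbb E}$, then $\varphi_{\mathbb E}\le M(\eta)\le\varphi$.*

Since $M$ is nondecreasing, the best admissible target is $\varphi_{\mathbb E}$. The computations in [10] use the wait-and-see value $\eta_{WS}:=\mathbb E\inf_{x\in X}f(x,z)$.

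The next lemma lets us specify examples by their scenario costs.

**Lemma 2.2** *Let $X\subseteq\{0,1\}^{n_1}$, and let $a_j+d_j^\top x$, $j=1,\dots,J$, be affine functions with integer coefficients that are nonnegative on $X$. In polynomial time one can construct a model (1), (2) with simple integer recourse that satisfies (A1), (A2), together with distinct realizations $z_j$, such that $f(x,z_j)=a_j+d_j^\top x$ on $X$.*

**Proof:** Take $s=J$, $c=0$, $W=I$, $W'=-I$, $q=(1,\dots,1)^\top$ and $q'=0$. Then (A1), (A2) hold and $\Phi(t)=\sum_i\lceil t_i\rceil_+$. Let $T$ have the rows $-d_i^\top$. Let the $i$-th component of $z_j$ be $a_j$ for $i=j$, and $-\|d_i\|_1-|a_i|-1$ otherwise. The $j$-th component of $z_j-Tx$ is $a_j+d_j^\top x$, and all others are negative. $\square$

In particular, letting $X$ consist of the unit vectors, we can realize any finite family of nonnegative integer-valued random variables on a finite probability space.

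The hardness proof will use the polynomial reconstruction algorithm of Guruswami and Sudan [6]; see [13] for its root-finding step.

**Proposition 2.3** *Let $F$ be a finite field, $G\subseteq F\times F$, and $n\ge1$. The polynomials over $F$ of degree at most $n$ whose graphs contain more than $\sqrt{n|G|}$ points of $G$ can be listed deterministically in time polynomial in $n$ and $|F|$.*

## 3 Structural Properties

The main point is to adapt the weight in (4) as well as the target. Think of $\eta$ as a guess for the mean of a good solution, and of $r$ as a guess for its objective value in (3). For $0<\eta\le r$ define
$$\beta(\eta,r):=\frac{\alpha}{\min\{1,\ wr/\eta-\alpha\}},\qquad b(\eta,r):=\eta+\frac{\beta(\eta,r)}{\alpha}\,(r-\eta). \tag{10}$$
Since $w-\alpha\ge\sqrt2-1$, we have $\alpha\le\beta(\eta,r)\le(1+\sqrt2)\alpha$.

**Lemma 3.1** *Let $0<\eta\le r$, $\beta=\beta(\eta,r)$ and $\sigma\ge1$. For every integrable $Z\ge0$,*
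$$H_{\eta,\beta}(Z)\le\sigma\, b(\eta,r)\qquad\text{implies}\qquad\rho(Z)\le\sigma\theta r .$$

**Proof:** From $(Z/\sigma-\eta)_+\le(Z-\eta)_+/\sigma$ we get $H_{\eta,\beta}(Z/\sigma)\le H_{\eta,\beta}(Z)/\sigma$. Hence it suffices to treat $\sigma=1$. Dividing $Z$, $\eta$ and $r$ by $\eta$, we may also assume $\eta=1\le r$. Put
$$m:=\mathbb EZ,\qquad d:=\mathbb E(1-Z)_+,\qquad \gamma:=\frac\alpha\beta+\alpha=\min\{1+\alpha,\ wr\}.$$
By (7), the hypothesis is equivalent to
$$\gamma(m-1)+\alpha d\le r-1. \tag{11}$$

First let $m\ge1$. Using (7), $\gamma\le1+\alpha$ and (11), we obtain
$$\rho(Z)\le m+\alpha\,\mathbb E(Z-1)_+=1+(1+\alpha)(m-1)+\alpha d\le1+\frac{1+\alpha}{\gamma}(r-1).$$
If $\gamma=1+\alpha$, the last expression equals $r$. If $\gamma=wr$, it is at most $1+w-w/r$. This does not exceed $\theta r$, because
$$\theta r+\frac wr\ge2\sqrt{\theta w}=1+w .$$

Now let $m<1$. If $r\ge1+\alpha$, then (8) gives $\rho(Z)\le r$. So suppose $r<1+\alpha$, which implies $t:=\gamma/r\in[1,w]$. Since $Z\ge0$, we have $m-Z\le m(1-Z)$, and (8) yields $\rho(Z)\le m(1+\alpha d)$. By (11), the two nonnegative numbers $\gamma m$ and $1+\alpha d$ have sum at most $r+\gamma$. Therefore
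$$\rho(Z)\le\frac{(r+\gamma)^2}{4\gamma}=\frac{(1+t)^2}{4t}\,r\le\theta r,$$
as $(1+t)^2/(4t)$ is increasing for $t\ge1$. $\square$

**Proposition 3.2** *Assume (A1)-(A4). Let $\bar x\in X$, $\eta:=Q_{\mathbb E}(\bar x)$ and $\beta:=\beta(\eta,Q(\bar x))$. Then every $x\in X$ with $H_{\eta,\beta}(x)\le H_{\eta,\beta}(\bar x)$ satisfies $Q(x)\le\theta Q(\bar x)$. In particular, if $\bar x$ solves (3), then $Q(x)\le\theta\varphi$ for every optimal solution $x$ of (4).*

**Proof:** With $r:=Q(\bar x)$ we have $H_{\eta,\beta}(\bar x)=\eta+\beta Q_{\mathcal D^+}(\bar x)=b(\eta,r)$. Apply Lemma 3.1. $\square$

The same argument limits the benefit of drawing the first-stage decision at random.

**Corollary 3.3** *Assume (A1)-(A4). If the distribution of $Z$ is a convex combination of the distributions of $f(x_1,\cdot),\dots,f(x_k,\cdot)$ with $x_i\in X$, then $\min_iQ(x_i)\le\theta\rho(Z)$.*

**Proof:** Take $\eta=\mathbb EZ$, $r=\rho(Z)$ and $\beta=\beta(\eta,r)$. As $H_{\eta,\beta}$ is linear in the distribution, some $i$ satisfies $H_{\eta,\beta}(x_i)\le H_{\eta,\beta}(Z)=b(\eta,r)$. Apply Lemma 3.1. $\square$

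We turn to lower bounds. Problem (3) amounts to minimizing $\eta+\alpha Q_{\mathcal D^\eta}(x)$ over $(x,\eta)$ subject to $Q_{\mathbb E}(x)\le\eta$. Dualizing this constraint is a known device in the convex setting, see [8, 15]. With the multiplier written as $\alpha/\beta$, it leads to
$$L:=\inf_{\eta>0}\ \sup_{\beta\ge\alpha}\Big\{\Big(1-\frac\alpha\beta\Big)\eta+\frac\alpha\beta\,\psi(\eta,\beta)\Big\}. \tag{12}$$
Lemma 3.1 bounds the resulting duality gap without any convexity.

**Proposition 3.4** *Assume (A1)-(A4). Then*

*(i) $\varphi/\theta\le L\le\varphi$;*

*(ii) more generally, if $\psi$ is replaced in (12) by a function $\underline\psi$ with $\psi/\sigma\le\underline\psi\le\psi$ for some $\sigma\ge1$, the resulting number lies between $\varphi/(\sigma\theta)$ and $\varphi$;*

*(iii) $L\ge M(\varphi_{\mathbb E})$.*

**Proof:** We prove (ii), which contains (i). For $x\in X$ and $\eta=Q_{\mathbb E}(x)$ we have $\underline\psi(\eta,\beta)\le\eta+\beta Q_{\mathcal D^+}(x)$. The supremum in (12) at this $\eta$ is thus at most $Q(x)$, which proves the upper estimate.

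For the lower estimate, let $0<r<\varphi/(\sigma\theta)$ and $\eta>0$. If $\eta>r$, letting $\beta\to\infty$ and using $\underline\psi\ge0$ shows that the supremum is at least $\eta>r$. If $\eta\le r$, choose $\beta=\beta(\eta,r)$. By Lemma 3.1 no $x\in X$ satisfies $H_{\eta,\beta}(x)\le\sigma b(\eta,r)$. Hence $\underline\psi(\eta,\beta)\ge b(\eta,r)$, and the expression in braces is at least $r$.

For (iii), first let $\eta\le\varphi_{\mathbb E}$. Then $Q_{\mathcal D^\eta}\ge Q_{\mathcal D^+}$ on $X$, so $\beta=\alpha$ gives the value $\psi(\eta,\alpha)\ge\varphi\ge M(\varphi_{\mathbb E})$. Now let $\eta>\varphi_{\mathbb E}$, and choose $\beta$ with $\kappa:=\alpha/\beta\in(1-\alpha,1]$. Since $Q_{\mathbb E}\ge0$, the expression in braces satisfies
$$\inf_{x\in X}\big\{(1-\kappa)\eta+\kappa Q_{\mathbb E}(x)+\alpha Q_{\mathcal D^\eta}(x)\big\}\ge M(\eta)-(\kappa-1+\alpha)\eta .$$
Let $\kappa\downarrow1-\alpha$ and use the monotonicity of $M$. $\square$

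To see that $\theta$ is the right constant, consider random variables $Z_t$, $0\le t\le1$, with values in $\{0,1,1+h\}$ and
$$\mathbb P(Z_t=0)=tp,\qquad \mathbb P(Z_t=1+h)=\frac{g_0+tg_1}{h}. \tag{13}$$
Here $p,g_0,g_1,h$ are positive and $p+(g_0+g_1)/h<1$. Given $\lambda,\delta\in(0,1)$, put
$$t_-:=\lambda\delta,\qquad t_+:=1-(1-\lambda)\delta .$$
Then $t_-<\lambda<t_+$ and $\lambda=\lambda t_++(1-\lambda)t_-$. Consequently the distribution of $Z_\lambda$ is a convex combination of those of $Z_{t_+}$ and $Z_{t_-}$.

**Lemma 3.5** *For every $\theta'\in[1,\theta)$ there are rationals $p,g_0,g_1$, an integer $h$, and dyadic rationals $\lambda,\delta$ as above such that*
$$\min\{\rho(Z_{t_-}),\rho(Z_{t_+})\}>\theta'\rho(Z_\lambda). \tag{14}$$

**Proof:** The mean of $Z_t$ is $m_t=1+g_0-t(p-g_1)$, and by (8)
$$\rho(Z_t)=m_t(1+\alpha tp)+\alpha\Big(1-tp-\frac{g_0+tg_1}{h}\Big)(m_t-1)_+ . \tag{15}$$
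The right-hand side is continuous in $(t,p,g_0,g_1,1/h)$, including at $1/h=0$. We evaluate it at
$$\frac1h=0,\qquad p=\frac1{1+w},\qquad g_0=\frac{w-1}{2w^2},\qquad g_1=p-\frac{\alpha}{2w^2}.$$
Note that $g_1>0$, since $p>1/4\ge\alpha/(2w^2)$. For these values $m_t=1+g_0\big(1-(1+w)t\big)$ and $\alpha p=w-1$. Hence (15) equals

- $1+w^2g_0=\dfrac{1+w}{2}$ at $t=0$,
- $\dfrac{1+w}{2w}\cdot w=\dfrac{1+w}{2}$ at $t=1$,
- $1+\dfrac{w-1}{w+1}=\dfrac{2w}{1+w}$ at $t=\dfrac1{1+w}$.

The first two values are $\theta$ times the third. Thus (14) holds once $p,g_0,g_1$ are close enough to the displayed numbers, $\lambda$ is close enough to $1/(1+w)$, $h$ is large and $\delta$ is small. $\square$

**Corollary 3.6** *The constant $\theta$ cannot be decreased in Proposition 3.2, whatever rule is used to choose $\eta$ and $\beta$. Nor can it be decreased in Corollary 3.3 or Proposition 3.4(i).*

**Proof:** By Lemma 2.2, realize $Z_{t_-},Z_{t_+},Z_\lambda$ as the costs of three decisions. The third solves (3). For all $\eta,\beta$ one of the first two solves (4), by linearity in the distribution. With (14) this proves the first claim.

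Now delete the third decision, so that $\varphi>\theta'\rho(Z_\lambda)$. This settles Corollary 3.3. At $\eta=\mathbb EZ_\lambda$ we still have $\psi(\eta,\beta)\le H_{\eta,\beta}(Z_\lambda)$ for all $\beta$, whence $L\le\rho(Z_\lambda)<\varphi/\theta'$. $\square$

**Remark 3.7** *Some normalization like (A4) is necessary, since adding a constant to all costs changes $\varphi$ but leaves absolute gaps unchanged. If the costs are only known to be bounded below by some $f_0<\varphi_{\mathbb E}$, our estimates apply to $f-f_0$, and gaps are then relative to $\varphi-f_0$.*

## 4 Algorithmic Issues

The parameters in Proposition 3.2 depend on an unknown solution. They can be located by a monotone walk through a two-dimensional grid.

Suppose that $Q_{\mathbb E}$ and $Q$ can be evaluated at given points. Suppose also that, for a known $\sigma\ge1$, a subroutine returns for given $\eta$ and $\beta\ge0$ a point $x\in X$ with $H_{\eta,\beta}(x)\le\sigma\psi(\eta,\beta)$. An example is the decomposition method for (4) in [10], stopped at a prescribed relative gap. Fix $\varepsilon>0$.

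*Step 1.* Call the subroutine with $\beta=0$, and let $\hat x$ be the result. Put
$$\tau_l:=(1+\varepsilon)^l\,\frac{Q_{\mathbb E}(\hat x)}{\sigma}\quad(l=0,1,\dots),\qquad K:=\Big\lceil\frac{\ln(1+\alpha)}{\ln(1+\varepsilon)}\Big\rceil,\qquad i:=0,\qquad k:=K .$$
The numbers $\tau_l$ stay fixed from now on.

*Step 2.* While $i<k$, repeat the following. Call the subroutine with $\eta=\tau_i$ and $\beta=\beta(\tau_i,\tau_{k-1})$, obtaining $x'$. If $Q(x')\le\sigma\theta\tau_{k-1}$, set $\hat x:=x'$ and decrease $k$ by one. Otherwise increase $i$ by one.

*Step 3.* Return $\hat x$ and $\underline\varphi:=\tau_k/(1+\varepsilon)^2$.

**Proposition 4.1** *Assume (A1)-(A4). The algorithm makes $K+1$ calls to the subroutine, and its output satisfies*
$$\underline\varphi\le\varphi\le Q(\hat x)\le\sigma\theta(1+\varepsilon)^2\,\underline\varphi .$$

**Proof:** Each pass through Step 2 reduces $k-i$ by one, which gives the number of calls. After Step 1, (8) yields $Q(\hat x)\le\sigma(1+\alpha)\tau_0\le\sigma\tau_K$. Step 2 preserves the inequality $Q(\hat x)\le\sigma\theta\tau_k$. It remains to show that the final $k$ satisfies $\tau_k\le(1+\varepsilon)^2Q(x)$ for every $x\in X$.

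Let $m:=Q_{\mathbb E}(x)$, so that $m\ge\varphi_{\mathbb E}\ge\tau_0$. Let $l$ be the least index with $\tau_l\ge m$. Then $\tau_l\le(1+\varepsilon)m$, and we are done if $l\ge k$.

If $l<k$, then at some pass $i$ was increased from $l$ to $l+1$. That pass used $\eta=\tau_l$ and $\beta=\beta(\eta,r)$ for some $r\ge\tau_{k-1}$, and it found $Q(x')>\sigma\theta r$. By Lemma 3.1,
$$H_{\eta,\beta}(x)\ge\psi(\eta,\beta)\ge H_{\eta,\beta}(x')/\sigma>b(\eta,r).$$
Rearranging and using $m\le\eta$, we obtain
$$r<\eta+\frac\alpha\beta(m-\eta)+\alpha Q_{\mathcal D^\eta}(x)\le\eta+\alpha Q_{\mathcal D^+}(x)\le(1+\varepsilon)Q(x).$$
Hence $\tau_k\le(1+\varepsilon)r\le(1+\varepsilon)^2Q(x)$. $\square$

The proofs of Lemma 3.1 and Proposition 4.1 use only $w^2\ge1+\alpha$. For rational data one may therefore replace $w$ in (6) and (10) by a slightly larger rational number. Thus every fixed factor above $\theta$ is achievable in polynomial time on any class of instances where (4) can be solved, and $Q_{\mathbb E}$ and $Q$ evaluated, in polynomial time.

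Corollary 3.6 does not yet show that this is the best possible. A method may use scenario-dependent weights and targets, as cutting planes do, and these easily single out the good decision in the example. To defeat all objectives (5), we spread the good decision over the scenarios by an error-correcting code. The use of list decoding to turn a hidden solution into NP-hardness follows an idea of Dobzinski and Vondrák [5] in submodular optimization. The code below is a biased variant of the concatenation of Reed-Solomon and Hadamard codes, cf. [7].

Fix $\theta'\in[1,\theta)$ and parameters as in Lemma 3.5, and put $\xi:=\lambda(1-\lambda)\delta$. These numbers are constants in what follows.

**Lemma 4.2** *For each $n\ge1$ there are $N=O(n^3)$, with $t_-N$ and $t_+N$ integral, and a polynomial-time computable map $C:\{0,1\}^n\to\{0,1\}^N$ such that*

*(i) each $C(a)$ has exactly $\lambda N$ ones;*

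*(ii) for any $S\subseteq\{1,\dots,N\}$, the set*
$$\mathcal L(S):=\Big\{a\in\{0,1\}^n:\sum_{j\in S}C(a)_j>\lambda|S|+\xi N\Big\}$$
*can be listed in time polynomial in $n$.*

**Proof:** Let $\ell$ be the least power of two such that $\ell\ge4n/\xi^4$ and $\lambda\ell$, $t_-\ell$, $t_+\ell$ are integers. Let $F$ be the field with $\ell$ elements, which can be constructed by exhaustive search. Fix $\Theta\subset F$ with $|\Theta|=\lambda\ell$.

Put $N:=\ell^3$ and index the coordinates by $(u,v,v')\in F^3$. With $P_a(u):=\sum_{i=1}^na_iu^{i-1}$, define
$$C(a)_{(u,v,v')}:=\mathbf 1_\Theta\big(vP_a(u)+v'\big).$$
Summation over $v'$ proves (i).

For $\zeta\in F$ let $\chi_\zeta(v,v'):=\mathbf 1_\Theta(v\zeta+v')-\lambda$. We use the inner product given by the uniform distribution on $F^2$. If $\zeta\ne\zeta'$, then $(v\zeta+v',v\zeta'+v')$ is uniformly distributed on $F^2$. So the $\chi_\zeta$ are pairwise orthogonal, with squared norm $\lambda(1-\lambda)\le1/4$. For the slices $S_u:=\{(v,v'):(u,v,v')\in S\}$, Bessel's inequality gives $\sum_\zeta\langle\chi_\zeta,\mathbf 1_{S_u}\rangle^2\le1/4$. Consequently
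$$G:=\{(u,\zeta):\langle\chi_\zeta,\mathbf 1_{S_u}\rangle>\xi/2\}$$
has at most $\ell/\xi^2$ elements.

If $a\in\mathcal L(S)$, the average over $u$ of the numbers $\langle\chi_{P_a(u)},\mathbf 1_{S_u}\rangle$ exceeds $\xi$. Each of them is at most one, so the graph of $P_a$ contains more than $\xi\ell/2$ points of $G$. Since
$$\xi\ell/2\ge\sqrt{n\ell}/\xi\ge\sqrt{n|G|},$$
Proposition 2.3 produces a list containing all such $P_a$. Checking its members one by one yields $\mathcal L(S)$. $\square$

The next lemma shows that a linear objective can favor only those codewords that are found by decoding.

**Lemma 4.3** *Let $d\in\mathbb R^N$. Order the indices by nondecreasing $d_j$, and let $S_k$ consist of the first $k$ of them. Put $k_\pm:=t_\pm N$. If $a\notin\bigcup_{k=1}^N\mathcal L(S_k)$, then*
$$d^\top C(a)\ge\lambda\sum_{j\in S_{k_+}}d_j+(1-\lambda)\sum_{j\in S_{k_-}}d_j . \tag{16}$$

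**Proof:** We may assume $d_1\le\dots\le d_N$. Let
$$A_k:=\sum_{j\le k}C(a)_j,\qquad B_k:=\lambda\min\{k,k_+\}+(1-\lambda)\min\{k,k_-\}.$$
Then $B_k=k$ for $k\le k_-$, $B_k=\lambda k+\xi N$ for $k_-\le k\le k_+$, and $B_k=\lambda N$ for $k\ge k_+$. We have $A_k\le B_k$ in all three ranges: in the first because $C(a)$ is binary, in the second because $a\notin\mathcal L(S_k)$, and in the third by Lemma 4.2(i). Moreover $A_N=B_N$. By partial summation, the difference of the two sides of (16) is
$$\sum_{k=1}^{N-1}(d_{k+1}-d_k)(B_k-A_k)\ge0. \qquad\square$$

**Proposition 4.4** *Let $\alpha\in(0,1]$ be rational and $1\le\theta'<\theta$. There is a class of instances satisfying (A1)-(A4), with binary first stage, simple integer recourse, explicitly listed scenarios and only three possible cost values, for which the following holds.*

*(i) Every objective (5) can be minimized exactly over $X$ in polynomial time. Here the $U_j$ are arbitrary and are given by their rational values at the three costs.*

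*(ii) It is NP-hard to find $x\in X$ with $Q(x)\le\theta'\varphi$. It is also NP-hard to find a number between $\varphi/\theta'$ and $\varphi$.*

**Proof:** The class contains one instance for each Boolean formula $\Gamma$. Let $\Gamma$ have $n$ variables, and take $N$ and $C$ from Lemma 4.2. Call a triple $(x^1,x^2,a)\in\{0,1\}^N\times\{0,1\}^N\times\{0,1\}^n$ admissible if

(a) $x^1$ and $x^2$ both have exactly $k_-$ ones, or both have exactly $k_+$ ones, or

(b) $x^1=x^2=C(a)$ and $a$ satisfies $\Gamma$.

Admissibility is decided by a Boolean circuit that can be built in polynomial time and from which $\Gamma$ can be read off. Introduce a binary variable for each gate, describe the gates by the usual linear inequalities, and fix the output to one. This defines $X$. Its points are the admissible triples, extended by their gate values.

There are $2N+2$ scenarios:

- for $j=1,\dots,N$, one with probability $p/N$ and cost $1-x^1_j$;
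- for $j=1,\dots,N$, one with probability $g_1/(hN)$ and cost $1+hx^2_j$;
- one with probability $g_0/h$ and cost $1+h$;
- one with the remaining probability and cost $1$.

Lemma 2.2 turns these data into a model (1), (2). If $x^1$ and $x^2$ both have $tN$ ones, the cost is distributed as $Z_t$ in (13). So the cost distribution is that of $Z_{t_-}$ or $Z_{t_+}$ in case (a), and that of $Z_\lambda$ in case (b). In particular, (A4) holds.

To prove (i), observe that each scenario cost depends on at most one binary variable. Up to a constant, (5) therefore equals $(d^1)^\top x^1+(d^2)^\top x^2$ with easily computed vectors $d^1,d^2$. Let $S^1_k$ and $S^2_k$ be the sets of Lemma 4.3 for $d^1$ and $d^2$. Let $x_+$ be a point of type (a) in which $x^1,x^2$ are the indicator vectors of $S^1_{k_+},S^2_{k_+}$. Define $x_-$ in the same way with $k_-$. The better of these two is optimal among all points of type (a).

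Using Lemma 4.2, compute
$$\mathcal L:=\bigcup_{k=1}^N\big(\mathcal L(S_k^1)\cup\mathcal L(S_k^2)\big).$$
Consider a point of type (b) with $a\notin\mathcal L$. Adding the inequalities (16) for $d^1$ and $d^2$ shows that its objective value is at least $\lambda$ times that of $x_+$ plus $1-\lambda$ times that of $x_-$. Hence an optimal solution is found among $x_+$, $x_-$ and the points of type (b) with $a\in\mathcal L$. These can be enumerated in polynomial time.

To prove (ii), suppose first that $\Gamma$ is satisfiable. Then $\varphi\le\rho(Z_\lambda)$. By (14), any $x\in X$ with $Q(x)\le\theta'\varphi$ is of type (b), and so displays a satisfying assignment. If $\Gamma$ is unsatisfiable, there are no points of type (b), and (14) gives $\varphi/\theta'>\rho(Z_\lambda)$. Thus a number between $\varphi/\theta'$ and $\varphi$ exceeds $\rho(Z_\lambda)$ exactly when $\Gamma$ is unsatisfiable. Either task therefore decides satisfiability. $\square$

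Propositions 4.1 and 4.4 together identify $\theta$ as the approximation threshold for solving (3) by way of separable models. We finish by determining the worst-case behavior of the earlier bound (9).

**Proposition 4.5** *Assume (A1)-(A4) and let $\mu$ have finite support. Then*
$$M(\eta_{WS})\ge\frac{1}{1+\alpha}\,\varphi,\qquad M(\varphi_{\mathbb E})\ge\frac{1+2\alpha}{(1+\alpha)^2}\,\varphi,$$
*and neither constant can be increased.*

**Proof:** By (8), $\varphi_{\mathbb E}\ge\varphi/(1+\alpha)$. With Proposition 2.1 this gives the first inequality. For the second, let $\eta=\varphi_{\mathbb E}$, let $x\in X$, and let $V\ge Q_{\mathbb E}(x)$ be the objective value of $x$ in (9). Then
$$\varphi\le Q_{\mathbb E}(x)+\alpha Q_{\mathcal D^\eta}(x)=V+\alpha\big(Q_{\mathbb E}(x)-\eta\big)\le(1+\alpha)V-\frac{\alpha}{1+\alpha}\,\varphi ,$$
and the inequality follows.

For sharpness we use Lemma 2.2 with two decisions and $J\ge2$ equally likely scenarios. The first decision costs $J$ in scenario 1 and zero otherwise. Its mean is $1$, and its value in (3) tends to $1+\alpha$ as $J\to\infty$.

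If the second decision costs $J$ in scenario 2 and zero otherwise, then $\eta_{WS}=0$ and $M(\eta_{WS})=1$, while $\varphi\to1+\alpha$.

If instead it costs $1+\lceil J\alpha/(1+\alpha)\rceil$ in scenario 2 and $1$ otherwise, then $\varphi_{\mathbb E}=1$ and again $\varphi\to1+\alpha$. Here $M(1)$ is at most the mean cost of the second decision, which tends to $(1+2\alpha)/(1+\alpha)$. $\square$

Table 1 lists the suprema, over all instances, of the relative gaps $(\varphi-\text{bound})/\varphi$. The figures assume exact solution of the auxiliary separable problems and refer to the bounds before any branching on (3). Errors in those problems, such as a duality gap from relaxing nonanticipativity, enter through the factor $\sigma$ in Propositions 3.4 and 4.1.

| $\alpha$ | $M(\eta_{WS})$ | $M(\varphi_{\mathbb E})$ | $L$ |
|---|---|---|---|
| general | $\frac{\alpha}{1+\alpha}$ | $\big(\frac{\alpha}{1+\alpha}\big)^2$ | $\big(\frac{\sqrt{1+\alpha}-1}{\sqrt{1+\alpha}+1}\big)^2$ |
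| 0.25 | 20.00% | 4.00% | 0.31% |
| 0.50 | 33.33% | 11.11% | 1.02% |
| 0.75 | 42.86% | 18.37% | 1.93% |
| 1.00 | 50.00% | 25.00% | 2.94% |

Table 1: Worst-case gaps of lower bounds for the semideviation model with nonnegative costs
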